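# Which Classes Have a Good Similarity Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro showed that a kernel is a good similarity function, in the sense of Balcan and Blum, for every distribution that it separates with a margin. We ask which concept classes admit such a guarantee, with one symmetric similarity function serving all targets and all distributions. We answer this for similarity functions that may compare a fixed number of objects, rather than only two: a class has a good similarity function if and only if its Littlestone dimension is finite. As a consequence, every class that is learnable with a finite mistake bound is learnable by the kernel Perceptron rule, with the kernel replaced by such a function. The number of objects that must be compared is governed by the VC dimension $v$. Every even number from $v+2$ on is enough, and $v$ is not. In particular, neither thresholds nor lines in the plane have a good symmetric pairwise similarity function.

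## 1 Introduction

Balcan and Blum [1] proposed learning with similarity functions that need not be positive semi-definite. Srebro [2] determined how well their theory captures kernels: margin $\gamma$ in the kernel sense gives similarity margin of order $\epsilon\gamma^2$ at error rate $\epsilon$, and in general no more. His guarantee is distribution-free. The function is fixed in advance, and only the weights placed on the examples depend on the target and the distribution.

The purpose of the theory, however, was to reach beyond kernels. There is much room to do so, since many classes of constant VC dimension have no large-margin kernel [6]. How far do similarity functions reach?

The closest earlier results concern a fixed distribution. For any one distribution, a good similarity function can be converted into a good kernel [1, 3]. Under a more liberal definition, Balcan, Blum and Srebro [4] showed that every finite class $\mathcal C$ has a good similarity function, and they separated similarity functions from kernels. Their function is tailored to the marginal distribution, and its useful landmarks have probability of order $1/|\mathcal C|$. Later work broadened the goodness criteria [5], and asked whether margin-based learning always reduces to linear classification in a Banach space [7]. We are not aware of any characterization of the classes for which one similarity function works under all distributions.

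Here we give such a characterization. It concerns symmetric similarity functions of any finite *order* $k$, which assign a value to a group of $k$ objects. The case $k=2$ is the setting of [2]. Higher orders are used in clustering [8] and in tensor kernel methods [9]. A typical example is a test of whether several points are collinear. We show that:

- A class has a similarity function that is good for all realizable distributions if and only if its Littlestone dimension is finite. These are exactly the classes that are learnable online [10], and exactly those learnable with approximate differential privacy [11, 12].
- For such a class, any even order $k\ge v+2$ suffices, where $v$ is the VC dimension. Order $v$ does not suffice in general.
- The kernel Perceptron rule, run with this function, makes a bounded number of mistakes. It is therefore a universal online learner, although with kernels it is not.
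- If several orders are combined, a margin of $d^{-O(d^2)}$ can be achieved, where $d$ is the Littlestone dimension. This also holds for partial classes.

Section 2 gives the definitions and Section 3 states the results. The constructions are in Section 4 and the lower bounds in Section 5.

## 2 Setup

An *input distribution* $D$ is a distribution of $(X,Y)$ over $\mathcal X\times\{\pm1\}$ in which $Y=y(X)$ is determined by $X$. We also write $D$ for the marginal of $X$. The set $\mathcal X$ is arbitrary. To avoid questions of measurability, distributions have countable support.

A *class* is a non-empty set $\mathcal C$ of functions $\mathcal X\to\{\pm1\}$. A distribution or a labeled sequence is *realizable* if its labels agree with some $f\in\mathcal C$. In a *partial* class, the functions may be undefined at some points, and they agree with neither label there. Linear separators with a margin form a partial class. Classes are total unless stated otherwise.

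**Definition 1.** A **similarity function of order** $k\ge2$ is a mapping $K:\mathcal X^k\to[-1,1]$ that is invariant under permutations of its arguments.

Below, $(X_i,Y_i)$ are independent draws from the distribution in question.

**Definition 2.** $K$ is **$(\epsilon,\gamma)$-good** for $D$ if there is a weight function $w:\mathcal X\to[0,1]$ such that
$$
\Pr_{X,Y}\Big(\,Y\,\mathbf E\Big[K(X,X_2,\dots,X_k)\prod_{i=2}^k w(X_i)Y_i\ \Big|\ X\Big]<\gamma\Big)\le\epsilon .
$$
It is **$(\epsilon,\gamma)$-good for $\mathcal C$** if it is $(\epsilon,\gamma)$-good for every realizable distribution.

For $k=2$ this is Definition 3 of [2], in the variant of [2, Section 4.2] that does not divide by the label marginals. That factor does not affect our results. It can be absorbed into the weights in the guarantees, and the distributions in the impossibility results have balanced labels.

A kernel has a feature space, and a general similarity function does not. The following quantity will take its place. For $k=2$ it is the kernel-target alignment of [13], without normalization.

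**Definition 3.** The **alignment** of $K$ with $D$ is
$$
A(K,D)=\mathbf E\,[\,Y_1\cdots Y_k\,K(X_1,\dots,X_k)\,].
$$
The alignment of a finite list of similarity functions, possibly of different orders, is the average of their alignments. A function or a list is **$\gamma$-aligned with $\mathcal C$** if its alignment with every realizable distribution is at least $\gamma$.

The *Perceptron* for $K$ stores the examples $(x_1,y_1),\dots,(x_t,y_t)$ on which it has erred. On a new point $x$ it predicts the sign of
$$
\sum_{i_2,\dots,i_k\le t}y_{i_2}\cdots y_{i_k}\,K(x,x_{i_2},\dots,x_{i_k}), \tag{1}
$$
where a value of zero counts as a mistake. For $k=2$ this is the usual kernel Perceptron.

The *Littlestone dimension* $d$ of $\mathcal C$ equals the smallest worst-case number of mistakes made by a deterministic online learner on realizable sequences [10]. We also need its dual. Define the *rank* of a set $V\subseteq\mathcal X$ as follows. The empty set has rank $-1$, and every other set has rank at least $0$. For $t\ge0$, the set $V$ has rank at least $t+1$ if for some $f\in\mathcal C$ both $V\cap f^{-1}(1)$ and $V\cap f^{-1}(-1)$ have rank at least $t$. The rank $\rho$ of $\mathcal X$ is the *dual Littlestone dimension*. We use two known facts.

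- If $d$ is finite then so is $\rho$. This is due to Shelah, and in fact $\rho\le\frac32\cdot9^d$ [14, Theorem 1.1].
- If $d$ is infinite, then for every $N$ there are $x_1,\dots,x_N\in\mathcal X$ and $f_1,\dots,f_N\in\mathcal C$ with $f_i(x_j)=1$ exactly when $i\le j$. This is due to Shelah and Hodges; see [11, Theorem 3].

Throughout, $v$ is the VC dimension of $\mathcal C$. It satisfies $v\le d$.

## 3 Summary of Results

**Theorem 1 (Main Result).** *For any class $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C$ has finite Littlestone dimension.*

*(b) Some similarity function is $\gamma$-aligned with $\mathcal C$, for some $\gamma>0$.*

*(c) There is one similarity function that, for every $\epsilon>0$, is $(\epsilon,\gamma_\epsilon)$-good for $\mathcal C$ with some $\gamma_\epsilon>0$.*

*(d) Some similarity function is $(\epsilon,\gamma)$-good for $\mathcal C$, for some $\epsilon<\frac12$ and $\gamma>0$.*

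*(e) For some similarity function, the Perceptron makes a bounded number of mistakes on realizable sequences.*

The first step is to see that two standard consequences of a kernel margin need only alignment.

**Theorem 2 (Alignment Suffices).** *Let $K$ have order $k$ and be $\gamma$-aligned with a total or partial class $\mathcal C$, where $\gamma>0$.*

*(i) If some $f\in\mathcal C$ agrees with the labels of $D$ with probability at least $1-\epsilon_0$, then $K$ is $(\epsilon_0+\epsilon_1,\ \gamma\epsilon_1^{k-1})$-good for $D$, for every $\epsilon_1>0$.*

*(ii) The Perceptron makes at most $k/\gamma$ mistakes on any realizable sequence.*

A kernel with feature map $\phi$ and margin $\gamma_0$ has alignment $\|\mathbf E[Y\phi(X)]\|^2\ge\gamma_0^2$. Theorem 2 thus recovers Srebro's margin of order $\epsilon_1\gamma_0^2$ and, up to a factor of two, Novikoff's mistake bound [15].

The main work is to construct an aligned function when no kernel is available.

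**Theorem 3 (Construction, Small Order).** *Let $\mathcal C$ have VC dimension $v$ and finite dual Littlestone dimension $\rho$. For every even $k\ge v+2$ there is a similarity function $K:\mathcal X^k\to[0,1]$ that is $\gamma$-aligned with $\mathcal C$, where*
$$
\gamma=\tfrac18\,\big(12k(\rho+1)\big)^{-4k^{\rho}} .
$$

This bound does not depend on the size of $\mathcal X$ or of $\mathcal C$, but it is very small. A second construction gives a much larger alignment at the price of higher orders.

**Theorem 4 (Construction, Larger Alignment).** *Let $\mathcal C$ be a total or partial class that has a deterministic online learner with mistake bound $d\ge2$. Then some list of similarity functions, of orders at most $d^{O(d)}$, is $d^{-O(d^2)}$-aligned with $\mathcal C$. There is also a single similarity function that is $\gamma$-aligned with $\mathcal C$, with its order and $\gamma>0$ depending only on $d$.*

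By Lemma 1 below, the alignment of a list is also a classification margin, when landmarks are drawn from a bounded reweighting of the distribution as in [4].

Next we show that the restrictions in these results are needed. The first two lower bounds hold even for signed weights that do not factor. We say that order $k$ **fails** for $\mathcal C$ if, for every $K$ of order $k$ and every $\gamma>0$, there is a realizable distribution on which every $W:\mathcal X^{k-1}\to[-1,1]$ has
$$
\Pr_{X,Y}\Big(Y\,\mathbf E\big[\,W(X_2,\dots,X_k)\,K(X,X_2,\dots,X_k)\mid X\,\big]<\gamma\Big)\ge\tfrac12 . \tag{2}
$$
For $k=2$ this covers the revised definition proposed in [2, Section 6].

**Theorem 5 (Tightness, Littlestone Dimension).** *If $\mathcal C$ has infinite Littlestone dimension, then every order fails for $\mathcal C$.*

**Theorem 6 (Tightness, Order).** *For $v\ge2$, let $\mathcal C$ consist of the graphs, in $\mathbb Q^2$, of the rational polynomials of degree less than $v$. Its VC and Littlestone dimensions both equal $v$, and every order $k\le v$ fails for it.*

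So the order needed in the worst case lies between $v+1$ and $v+3$. For even $v$, the least even order that always suffices is exactly $v+2$.

**Theorem 7 (Tightness, Alignment).** *The parity functions on $\{0,1\}^d$ have Littlestone dimension $d$, and no list of similarity functions is $\gamma$-aligned with them for any $\gamma>2^{-d}$.*

Theorem 1 follows from these results. Theorem 3 gives (a)$\Rightarrow$(b). Theorem 2 gives (b)$\Rightarrow$(c) and (b)$\Rightarrow$(e). The implications (c)$\Rightarrow$(d) and (e)$\Rightarrow$(a) are immediate, and Theorem 5 gives (d)$\Rightarrow$(a). By Theorems 2 and 4, conditions (a), (b) and (e) remain equivalent for partial classes.

## 4 Good Similarity Functions

### 4.1 Proof of Theorem 2: From alignment to margin

As in [2], we take the weights from an optimization problem shaped like the SVM dual. Our problem is not convex and has no primal, but only first-order optimality is needed.

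For a distribution $Q$ over labeled examples, let
$$
s_{K,Q}(x)=\mathbf E_Q[Y_2\cdots Y_k\,K(x,X_2,\dots,X_k)].
$$

**Lemma 1.** *Let the list $K_1,\dots,K_\ell$ be $\gamma$-aligned with $\mathcal C$. Let $f\in\mathcal C$ agree with the labels of $D$ with probability at least $1-\epsilon_0$, and let $0<\epsilon_1<1-\epsilon_0$. Then there is a distribution $Q\le D/\epsilon_1$ such that*
$$
g(x):=y(x)\cdot\frac1\ell\sum_j s_{K_j,Q}(x)\ \ge\ \gamma
$$
*outside a set of $D$-probability at most $\epsilon_0+\epsilon_1$.*

*Proof.* Let $G$ be the set of points in the support of $D$ where $f$ agrees with $y$. Consider the distributions $Q$ on $G$, labeled by $y$, that satisfy $Q\le D/\epsilon_1$. All of them are realizable. They form a compact subset of $\ell_1(G)$, which contains $D(\cdot\mid G)$. Choose $Q$ in this set to minimize the continuous function
$$
\Phi(Q)=\frac1\ell\sum_j\frac{A(K_j,Q)}{k_j},
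$$
where $k_j$ is the order of $K_j$. Because each $K_j$ is symmetric, the partial derivative of $\Phi$ with respect to $Q(x)$ is $g(x)$.

Suppose that $x\in G$ has $Q(x)<D(x)/\epsilon_1$. We may move a little mass to $x$ from any $x'$ with $Q(x')>0$, so $g(x)\ge g(x')$. Averaging over $x'\sim Q$ gives
$$
g(x)\ge\mathbf E_Q[g]=\frac1\ell\sum_jA(K_j,Q)\ge\gamma .
$$
The remaining points of $G$ have $D(x)=\epsilon_1Q(x)$, so their total probability is at most $\epsilon_1$. The complement of $G$ has probability at most $\epsilon_0$. ∎

Part (i) is trivial if $\epsilon_0+\epsilon_1\ge1$. Otherwise apply the lemma to $K$ alone, and set $w=\epsilon_1Q/D$ on $G$ and $w=0$ elsewhere. The margin in Definition 2 is then $\epsilon_1^{k-1}g(x)$.

For part (ii), let $(x_i,y_i)$ be the $i$-th mistake and put
$$
P_t=\sum_{i_1,\dots,i_k\le t}y_{i_1}\cdots y_{i_k}\,K(x_{i_1},\dots,x_{i_k}).
$$
The empirical distribution of the first $T$ mistakes is realizable, so $P_T\ge\gamma T^k$.

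The difference $P_{t+1}-P_t$ consists of the terms that use the index $t+1$. By symmetry, those that use it exactly once sum to $k\,y_{t+1}$ times the value of (1) at $x_{t+1}$. This is at most zero, since a mistake was made. There are $(t+1)^k-t^k-kt^{k-1}$ other terms, each at most $1$. Hence
$$
\gamma T^k\le T^k-\sum_{t=0}^{T-1}kt^{k-1}\le T^k-(T-1)^k\le kT^{k-1},
$$
and so $T\le k/\gamma$. This proves Theorem 2.

### 4.2 Proof of Theorem 3: Coherent tuples

We look for a symmetric test on $k$ unlabeled points with two properties. A random tuple should pass it with noticeable probability, and a tuple that passes should almost always have equal labels. For even $k$, the indicator of such a test has positive alignment. We build one test for each rank and then combine them.

The use of rank to find a large set on which every concept is nearly constant comes from Malliaris and Shelah [16]. The difficulty here is to recognize such a set from only $v+2$ points, without knowing the distribution.

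Call the sets $f^{-1}(1)$ and $f^{-1}(-1)$, for $f\in\mathcal C$, *sides*. For $-1\le t\le\rho$, a *$t$-cell* is a set of rank at most $t$ that is an intersection of at most $\rho-t$ sides. Thus $\mathcal X$ is the only $\rho$-cell, and $(-1)$-cells are empty. The definition of rank gives:

> $(*)$ If $V$ is a $t$-cell with $t\ge0$, and $f\in\mathcal C$, then at least one of $V\cap f^{-1}(1)$ and $V\cap f^{-1}(-1)$ is a $(t-1)$-cell.

For each $0\le t\le\rho$, fix a well-ordering of the $t$-cells. For a tuple $z$, let $V_t(z)$ be the first $t$-cell that contains all entries of $z$, if there is one. Write $x_{-j}$ for the tuple $x$ with its $j$-th entry deleted.

We call $x\in\mathcal X^k$ **$t$-coherent** if $V_t(x_{-1}),\dots,V_t(x_{-k})$ are all defined and equal. Let $K_t$ be the indicator of $t$-coherence. It is symmetric, and it does not depend on the target or the distribution. For example, when $\mathcal C$ consists of the lines in the plane and $k=4$, four distinct points are $1$-coherent exactly when they are collinear.

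Now fix a distribution $D$ realized by $f\in\mathcal C$. Let $\mu_t$ be the supremum of $D(V)$ over all $t$-cells $V$, so that $\mu_{-1}=0$ and $\mu_\rho=1$. Put $B=36k^2(\rho+1)$, and let $x\sim D^k$.

**Lemma 2.** $\Pr(x\text{ is }t\text{-coherent and has both labels})\le k\mu_{t-1}$.

*Proof.* For each $t$-cell $V$, use $(*)$ to choose a $(t-1)$-cell $V'$ from the two sets $V\cap f^{-1}(\pm1)$. All entries of a coherent tuple lie in its common cell $V$. If both labels occur, then some entry $x_j$ lies in $V'=V_t(x_{-j})'$. For each $j$ this has probability at most $\mu_{t-1}$, because $x_j$ is independent of $x_{-j}$. ∎

**Lemma 3.** $\Pr(x\text{ is }t\text{-coherent})\ge\frac12(\mu_t^k-B\mu_{t-1})$.

*Proof.* It is enough to prove the bound with $\mu_t$ replaced by $\mu=D(V)$, for an arbitrary $t$-cell $V$. It is trivial if $\mu\le B\mu_{t-1}$, so assume $\mu>B\mu_{t-1}$. Let $Q=D(\cdot\mid V)$. All entries of $x$ lie in $V$ with probability $\mu^k$. It therefore suffices to show that a tuple drawn from $Q^k$ is coherent with probability at least $\frac12$.

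By $(*)$, every side has $Q$-probability at most $1/B$ or at least $1-1/B$. Call it *light* or *heavy* accordingly. Call a $t$-cell heavy if it is an intersection of at most $\rho-t$ heavy sides. The cell $V$ is heavy, so there is a first heavy $t$-cell $V^*$. It satisfies $Q(V^*)\ge1-\rho/B$.

Suppose that a tuple $z$ lies in $V^*$ and is not contained in any light side. Then every $t$-cell containing $z$ is heavy, and so $V_t(z)=V^*$. Let $p$ be the probability that $v+1$ independent draws from $Q$ lie in a common light side. Since $k-1\ge v+1$, a union bound gives
$$
\Pr_{x\sim Q^k}(x\text{ is not }t\text{-coherent})\le k\rho/B+kp . \tag{3}
$$

We bound $p$ by a ghost-sample argument in the style of [17]. Draw $n=18k^2$ independent points $Z_1,\dots,Z_n$ from $Q$. Say that $I\subseteq\{1,\dots,n\}$ is *cut out* if some side contains $Z_i$ exactly for $i\in I$.

If $Z_1,\dots,Z_{v+1}$ lie in a light side, fix one such side. The other points all miss it with probability at least $1-n/B\ge\frac12$. By exchangeability, every set $I$ of size $v+1$ is therefore cut out with probability at least $p/2$. By Sauer's lemma, at most $2\sum_{j\le v}\binom nj$ sets are cut out. For $j\le v$ we have $\binom nj/\binom n{j+1}\le(v+1)/(n-v)$. Summing a geometric series,
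$$
p\ \le\ \frac{4\sum_{j\le v}\binom nj}{\binom n{v+1}}\ \le\ \frac{4(v+1)}{n-2v-1}\ \le\ \frac{4k}{16k^2}=\frac1{4k}.
$$
Both terms on the right of (3) are thus at most $\frac14$. ∎

Since $k$ is even, a tuple with equal labels has $Y_1\cdots Y_k=1$. The two lemmas give
$$
A(K_t,D)\ \ge\ \tfrac12(\mu_t^k-B\mu_{t-1})-2k\mu_{t-1}\ \ge\ \tfrac12\mu_t^k-B\mu_{t-1}. \tag{4}
$$

The loss at rank $t$ is significant only when $\mu_{t-1}$ is, and in that case there is a gain at rank $t-1$. We therefore give lower ranks much larger weights. Let
$$
M=4(\rho+1)B=\big(12k(\rho+1)\big)^2,\qquad c_\rho=1,\qquad c_t=(Mc_{t+1})^k\quad(0\le t<\rho).
$$
Write $s_t=Mc_{t+1}\mu_t$. Summing (4) with these weights and collecting the terms in each $\mu_t$,
$$
\sum_{t=0}^{\rho}c_tA(K_t,D)\ \ge\ \frac12+\sum_{t=0}^{\rho-1}\Big(\frac{s_t^k}{2}-\frac{s_t}{4(\rho+1)}\Big).
$$
A summand on the right is non-negative if $s_t\ge1$, and is at least $-\frac1{4(\rho+1)}$ otherwise. So the right-hand side is at least $\frac14$.

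Finally, $\sum_tc_t\le2c_0=2M^{k+k^2+\dots+k^\rho}\le2M^{2k^\rho}$. The weights do not depend on $D$. Hence $K=\sum_tc_tK_t/\sum_tc_t$ is $\frac18M^{-2k^\rho}$-aligned with $\mathcal C$. This proves Theorem 3.

### 4.3 Proof of Theorem 4: Unanimous labelings

The second construction tries to guess all the labels of a tuple. We split the tuple into blocks, and keep a labeling only if a learner trained on any one block reproduces the labels of all the others. Many false labelings may survive, but we will see that their total contribution is small.

Fix a deterministic online learner with mistake bound $d$. We may assume that it changes its hypothesis only after a mistake [10], and that it is defined on all labeled sequences. Let
$$
r=4d^2+1,\qquad R=32r^2,\qquad N=(6r)^{r-1}.
$$
We consider the $2d$ block sizes $m=(R+1)^i$, for $0\le i<2d$.

For $z\in\mathcal X^m$ and $\sigma\in\{\pm1\}^m$, let $h_{z,\sigma}$ be the hypothesis of the learner after it reads $z$ with labels $\sigma$. Call $\sigma$ *admissible* for $z$ if this run has at most $d$ mistakes. As in [18], a labeling is determined by the positions of the mistakes. So the number of admissible labelings is at most $(m+1)^d\le(R+1)^{2d^2}\le N$.

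Given blocks $z^1,\dots,z^r\in\mathcal X^m$, call a labeling $\sigma=(\sigma^1,\dots,\sigma^r)$ **unanimous** if each $\sigma^i$ is admissible for $z^i$, and each hypothesis $h_i=h_{z^i,\sigma^i}$ assigns the labels $\sigma^j$ to $z^j$ for all $j\ne i$. A unanimous labeling is determined by any one of its blocks, so there are at most $N$ of them.

For a realizable $D$, let $\operatorname{err}(h)=\Pr(h(X)\ne Y)$ and $\psi(h)=(1-\operatorname{err}(h))^{Rm}$. Draw the blocks independently from $D^m$, and define
$$
F_m(D)=\mathbf E\Big[\sum_{\sigma\text{ unanimous}}(-1)^{\text{number of wrong labels in }\sigma}\ \prod_{i=1}^r\psi(h_i)\Big]. \tag{5}
$$

**Lemma 4.** *For every realizable $D$, one of the $2d$ block sizes has $F_m(D)\ge2^{-r-1}$.*

*Proof.* Run the learner on an infinite sample from $D$. The $2d$ intervals of rounds $(m,(R+1)m]$ are disjoint, and at most $d$ of them contain a mistake. So for some $m$, the probability $a$ that its interval contains no mistake is at least $\frac12$. Fix this $m$.

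Let $\hat h_i$ be the hypothesis obtained from $z^i$ with its true labels. Since the hypothesis changes only after mistakes, $\mathbf E[\psi(\hat h_i)]=a$. Also, for any fixed $h$ and any $s\ge1$,
$$
\psi(h)\cdot\Pr(h\text{ errs in each of }s\text{ independent blocks})
\le e^{-Rm\operatorname{err}(h)}\big(m\operatorname{err}(h)\big)^s\le\frac{s!}{R^{s}} . \tag{6}
$$
We split the sum in (5) according to the set $J$ of blocks that contain a wrong label.

*No wrong block.* The true labeling is unanimous unless some $\hat h_i$ errs in some block $j\ne i$. For each such pair, we bound $\psi(\hat h_j)$ by $1$ and apply (6) with $s=1$. The contribution of the true labeling is then at least
$$
a^r-r^2a^{r-2}/R\ \ge\ \tfrac78a^r .
$$

*Some but not all blocks wrong.* Fix $J$ of size $s$, where $1\le s<r$, and fix $i\notin J$. The only candidate labeling is the one determined by $\hat h_i$, and it requires $\hat h_i$ to err in every block of $J$. Its term has absolute value at most $\prod_{l\notin J}\psi(\hat h_l)$. By (6), its expected absolute contribution is at most $s!\,R^{-s}a^{r-s-1}$. Summing over $J$ gives at most
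$$
2a^r\sum_{s\ge1}(2r/R)^s\ \le\ \tfrac18a^r .
$$

*All blocks wrong.* Condition on $z^1$. For each of the at most $N$ admissible choices of $\sigma^1$, the hypothesis $h_1$ must err in each of the other $r-1$ blocks. By (6), the total absolute contribution is at most
$$
N\,\frac{(r-1)!}{R^{r-1}}\ \le\ \Big(\frac3{16}\Big)^{r-1}\le\ \tfrac14\,2^{-r}\ \le\ \tfrac14a^r .
$$

Altogether $F_m(D)\ge\frac12a^r\ge2^{-r-1}$. ∎

It remains to express $F_m$ through alignments. The sign in (5) is the product of all entries of $\sigma$ and all true labels of the blocks. Moreover,
$$
\psi(h)=\Big(\frac{1+\mathbf E[Yh(X)]}2\Big)^{Rm}=\sum_{b=0}^{Rm}\binom{Rm}b2^{-Rm}\ \mathbf E\Big[\prod_{l=1}^bY_l\,h(X_l)\Big].
$$
Substitute this into (5), using fresh examples for each factor $\psi(h_i)$. Then collect the terms that involve the same total number $j$ of examples. This writes $F_m(D)/N$ as a convex combination of quantities
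$$
a_{m,j}(D)=\mathbf E[Y_1\cdots Y_j\,G_{m,j}(X_1,\dots,X_j)],\qquad rm\le j\le r(R+1)m,
$$
where $|G_{m,j}|\le1$. Neither the functions $G_{m,j}$ nor the coefficients depend on $D$.

Let $K_{m,j}$ be the average of $G_{m,j}(x_1,\dots,x_j)\,G_{m,j}(x_{j+1},\dots,x_{2j})$ over all permutations of the $2j$ arguments. This is a similarity function, and its alignment is $a_{m,j}(D)^2\ge0$. By Lemma 4, for every realizable $D$ one of these alignments is at least $\gamma_0=(2^{-r-1}/N)^2$. The list of all the $K_{m,j}$ has length $\ell=d^{O(d)}$, and its orders are at most $d^{O(d)}$. Its alignment is at least $\gamma_0/\ell=d^{-O(d^2)}$.

To obtain a single function, let $k$ be a common multiple of the orders. Replace each $K_{m,j}$ by the symmetrized product of $k/(2j)$ copies of it on disjoint arguments, and average the results. The alignment is at least $\gamma_0^k/\ell$. This proves Theorem 4.

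## 5 Tightness

Theorems 5 and 6 rest on the same obstruction: a large set of points, half of them positive, on which the similarity function is nearly constant. Passing to a homogeneous set by Ramsey's theorem is an idea used for private learning in [11].

Call $\mathcal C$ **$k$-Ramsey** if the following holds for every $n$ and every finite coloring of the $k$-element subsets of $\mathcal X$. There is a set $S$ of $2n$ points whose $k$-subsets all have the same color, and there is an $f\in\mathcal C$ that is positive on exactly $n$ points of $S$.

**Lemma 5.** *If $\mathcal C$ is $k$-Ramsey, then order $k$ fails for $\mathcal C$.*

*Proof.* Given $K$ and $\gamma$, divide $[-1,1]$ into finitely many intervals of length at most $\gamma/2$. Color each $k$-subset by the interval containing its value under $K$. This is well defined because $K$ is symmetric. Take $n>\max(k,k^2/\gamma)$, obtain $S$ and $f$, and let $D$ be uniform on $S$ with labels given by $f$. Let $c$ be the value of $K$ on one $k$-subset of $S$.

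For $x\in S$, the tuple $(x,X_2,\dots,X_k)$ has a repeated entry with probability at most $k^2/(4n)$. Hence, for every $W$,
$$
\big|\,\mathbf E[W(X_2,\dots,X_k)K(x,X_2,\dots,X_k)]-c\,\mathbf E[W]\,\big|\le\frac\gamma2+\frac{k^2}{2n}<\gamma .
$$
If $c\,\mathbf E[W]\ge0$, then no negative point has margin $\gamma$. Otherwise no positive point does. This is (2). ∎

### 5.1 Littlestone dimension

Suppose that $\mathcal C$ has infinite Littlestone dimension. Take $x_1,\dots,x_N$ and $f_1,\dots,f_N$ with $f_i(x_j)=1$ exactly when $i\le j$. If $N$ is large enough, Ramsey's theorem gives indices $j_1<\dots<j_{2n}$ such that all $k$-subsets of $\{x_{j_1},\dots,x_{j_{2n}}\}$ have the same color. The concept $f_{j_{n+1}}$ is positive on exactly $n$ of these points. So $\mathcal C$ is $k$-Ramsey for every $k$, and Theorem 5 follows from Lemma 5.

### 5.2 Order

Here $\mathcal X=\mathbb Q^2$, and a polynomial $p$ of degree less than $v$ labels $(a,b)$ positive when $b=p(a)$. The points $(1,0),\dots,(v,0)$ are shattered. An online learner can predict $-1$ on new points until it has seen $v$ distinct positive points, which determine $p$. So both dimensions equal $v$.

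We use Gallai's theorem [19]: for every finite coloring of $\mathbb Q^v$ and every finite $F\subset\mathbb Q^v$, there are $p_0\in\mathbb Q^v$ and a rational $\lambda>0$ such that $p_0+\lambda F$ is monochromatic. We identify $\mathbb Q^v$ with the polynomials of degree less than $v$.

Let $k\le v$, fix $n$, and let $\chi$ be a finite coloring of the $k$-subsets of $\mathbb Q^2$. By Ramsey's theorem, choose $N$ so that every coloring of the $k$-subsets of $[N]=\{1,\dots,N\}$ with that many colors has a homogeneous set of size $2n$. Each polynomial $p$ induces one such coloring,
$$
\chi_p(I)=\chi\big(\{(i,p(i)):i\in I\}\big).
$$
There are finitely many possibilities for $\chi_p$, so $p\mapsto\chi_p$ is a finite coloring of $\mathbb Q^v$.

For every $k$-subset $I\subseteq[N]$ and every $b\in\{0,1\}^I$, choose a polynomial $q$ of degree less than $v$ with $q(i)=b_i$ for all $i\in I$. This is possible because $k\le v$. Let $F$ be the finite set of these polynomials. Gallai's theorem gives $p_0$ and $\lambda$ such that $\chi_{p_0+\lambda q}$ is the same coloring $\chi^*$ for all $q\in F$.

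Let $H\subseteq[N]$ be a homogeneous set of size $2n$ for $\chi^*$. Set $b_i=0$ on half of $H$ and $b_i=1$ on the other half, and let
$$
S=\{(i,\ p_0(i)+\lambda b_i):i\in H\}.
$$
The $k$-subset of $S$ indexed by $I\subseteq H$ lies on the graph of $p_0+\lambda q$ for some $q\in F$. Its color is therefore $\chi^*(I)$, which does not depend on $I$. The graph of $p_0$ contains exactly $n$ points of $S$. Thus $\mathcal C$ is $k$-Ramsey, which proves Theorem 6.

### 5.3 Alignment

There are $2^d$ parities $f_a(x)=(-1)^{a\cdot x}$, and they shatter the $d$ unit vectors, so their Littlestone dimension is $d$. Let $D_a$ be uniform on $\{0,1\}^d$ with labels given by $f_a$. For any $K$ of any order $k$, averaging over a uniformly random $a$ gives
$$
\mathbf E_a\,A(K,D_a)=\mathbf E\big[K(X_1,\dots,X_k)\,\mathbf 1[X_1\oplus\dots\oplus X_k=0]\big]\le2^{-d}.
$$
The same bound holds for the average over a list, so some $D_a$ has alignment at most $2^{-d}$. This proves Theorem 7.

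## 6 Discussion

A kernel is pairwise, positive semi-definite and symmetric. We have shown that if only symmetry is retained, the classes with a good similarity function are exactly the online learnable ones. Theorem 6 shows that being pairwise is a real restriction. The next two examples show that each of the other two properties is one as well.

**Positive semi-definiteness.** For a prime power $q$, take a generalized quadrangle of order $(q,q)$ [20]. It has $N=(q+1)(q^2+1)$ points and as many lines. Each line has $q+1$ points and each point is on $q+1$ lines. A point off a line is collinear with exactly one point of that line. The incidence matrix has second singular value $\sqrt{2q}$. Let the concepts be the lines, and put
$$
K(x,x')=\tfrac16\big(1+\mathbf 1[x,x'\text{ lie on a common line}]+4\cdot\mathbf 1[x=x']\big).
$$
If the target line has probability $a$, and its heaviest point has probability $p$, then
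$$
6A(K,D)\ge(2a-1)^2+a^2-2(1-a)p+4p^2\ge(2a-1)^2+a^2-\tfrac14(1-a)^2\ge\tfrac2{19}.
$$
So this pairwise function is $\frac1{57}$-aligned with the class, for every $q$.

Now let $D_L$ spread half of its mass uniformly on the line $L$ and half uniformly off it. The matrix with entries $D_L(x)f_L(x)$ is the centered incidence matrix times $N/(2(q+1)(N-q-1))$, so its spectral norm is at most $\sqrt{2/q}$. For any vectors $\phi(x)$ and $\beta_L$ of norm at most one, the average over $L$ of $\mathbf E_{D_L}[Y\langle\beta_L,\phi(X)\rangle]$ is therefore at most $\sqrt{2/q}$. No kernel has a larger margin on this class.

**Symmetry.** Balcan and Blum also allow asymmetric functions. Without symmetry, and with weights as in (2), finite VC dimension is enough for any fixed $\epsilon$. For $z,z'\in\mathcal X^m$, let $h_{z,z'}\in\mathcal C\cup-\mathcal C$ be positive on $z$ and negative on $z'$ whenever this is possible. Put $K(x,z,z')=(2+h_{z,z'}(x))/3$.

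If one label has probability at least $1-\epsilon$, a constant weight gives margin $\frac13$ on that label. Otherwise let $W=1$ when $z$ is all positive and $z'$ is all negative, $W=-1$ in the reverse case, and $W=0$ elsewhere. By uniform convergence [17], for $m$ large in terms of $v$ and $\epsilon$, the hypotheses in these two cases have expected error at most $\epsilon/4$ with respect to $f$ and $-f$ respectively. Markov's inequality then gives margin $\epsilon^{2m}/3$ at error rate $\epsilon$. With such weights, symmetry is thus what separates online learnability from PAC learnability.

Several questions remain. The classes with a good pairwise similarity function lie strictly between the large-margin classes and the online learnable ones, and we do not have a combinatorial description of them. We do not know whether order polynomial in $d$ and alignment $2^{-\mathrm{poly}(d)}$ can be achieved together. Finally, our constructions show that good similarity functions exist, but not that they can be evaluated efficiently.

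## References

1. Balcan, M.F., Blum, A.: On a theory of learning with similarity functions. In: ICML (2006)
2. Srebro, N.: How good is a kernel when used as a similarity measure? In: COLT (2007)
3. Balcan, M.F., Blum, A., Srebro, N.: A theory of learning with similarity functions. Machine Learning **72** (2008)
4. Balcan, M.F., Blum, A., Srebro, N.: Improved guarantees for learning via similarity functions. In: COLT (2008)
5. Kar, P., Jain, P.: Similarity-based learning via data driven embeddings. In: NIPS (2011)
6. Ben-David, S., Eiron, N., Simon, H.U.: Limitations of learning via embeddings in Euclidean half spaces. J. Mach. Learn. Res. **3** (2002)
7. Ashlagi, Y., Livni, R., Moran, S., Waknine, T.: Margin in abstract spaces. arXiv:2603.07221 (2026)
8. Agarwal, S., Lim, J., Zelnik-Manor, L., Perona, P., Kriegman, D., Belongie, S.: Beyond pairwise clustering. In: CVPR (2005)
9. Salzo, S., Suykens, J.A.K.: Generalized support vector regression: duality and tensor-kernel representation. Analysis and Applications **18** (2020)
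10. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning **2** (1988)
11. Alon, N., Livni, R., Malliaris, M., Moran, S.: Private PAC learning implies finite Littlestone dimension. In: STOC (2019)
12. Bun, M., Livni, R., Moran, S.: An equivalence between private classification and online prediction. In: FOCS (2020)
13. Cristianini, N., Shawe-Taylor, J., Elisseeff, A., Kandola, J.: On kernel-target alignment. In: NIPS (2001)
14. Hatami, P., Lalov, C.: Littlestone dimension and its dual. arXiv:2611.26721 (2026)
15. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata (1962)
16. Malliaris, M., Shelah, S.: Regularity lemmas for stable graphs. Trans. Amer. Math. Soc. **366** (2014)
17. Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16** (1971)
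18. Ben-David, S., Pál, D., Shalev-Shwartz, S.: Agnostic online learning. In: COLT (2009)
19. Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey Theory. 2nd edn. Wiley (1990)
20. Payne, S.E., Thas, J.A.: Finite Generalized Quadrangles. 2nd edn. European Mathematical Society (2009)
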